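\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mb{x}}
\newcommand{\y}{\mb{y}}
\newcommand{\z}{\mb{z}}
\newcommand{\f}{\mb{f}}
\newcommand{\g}{\mb{g}}
\newcommand{\A}{\mb{A}}
\newcommand{\B}{\mb{B}}
\newcommand{\C}{\mb{C}}
\newcommand{\I}{\mb{I}}
\newcommand{\M}{\mb{M}}
\newcommand{\Pm}{\mb{P}}
\newcommand{\R}{\mb{R}}
\newcommand{\Sm}{\mb{S}}
\newcommand{\X}{\mb{X}}
\newcommand{\Z}{\mb{Z}}
\newcommand{\Uh}{\widehat{\mb{U}}_n}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
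\newcommand{\Ln}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Minimax estimation of the sample covariance matrix from sparse compressive measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the sample covariance matrix of $n$ fixed vectors in $\RR^p$ can be estimated when each vector is seen through $m$ linear measurements that read only a fraction $\gamma$ of its coordinates. Pourkamali-Anaraki gave an unbiased estimator for this setting, without an error bound. For data in the unit ball whose sample covariance has spectral norm at most $\lambda$, we show that the minimax spectral error is of order
\[
\sqrt{\frac1n\Big(\frac{p}{m^2}+\frac{\lambda p}{m\gamma}+\frac{\lambda\log(e/\lambda)}{\gamma^2}\Big)}
\]
once $n$ exceeds an explicit polynomial threshold. The upper and lower bounds agree up to an absolute constant. The upper bound is attained by an unbiased one-pass estimator with sparse Rademacher matrices. The lower bound covers every non-adaptive sparse scheme and every estimator. The earlier estimator can need on the order of $1/\gamma$ times more samples. We also determine the sample complexity at every accuracy, up to a factor $\log^3p$. It has three regimes, and at low accuracy a nonlinear estimator removes the factor $1/\gamma$ from the middle term.
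\end{abstract}

\section{Introduction}\label{intro}
A sensor with a small power budget can neither transmit a high-dimensional sample nor afford to process all of its coordinates. Sparse random projections~\cite{Li} address both limits: the sensor reads a few coordinates and reports a few signed sums of them. When the projection is redrawn for each sample, second-order information about the whole data set survives, although no single sample can be recovered.

Pourkamali-Anaraki~\cite{PA} made this precise for deterministic data. The main theorem of~\cite{PA} computes the mean of the back-projected covariance matrix for projections with i.i.d.\ entries, and so yields an unbiased estimator of the sample covariance matrix. It does not say how large the error is, or whether other estimators or other sparse matrices would do better. For dense orthogonal projections, the error is known up to logarithmic factors~\cite{AKS}. Here we determine how it depends jointly on the number of measurements and on their sparsity.

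We make three contributions. (i) We bound the spectral error of an unbiased estimator that uses the same measurements as~\cite{PA} and has the same order of computational cost. (ii) We prove that, for large $n$, no non-adaptive scheme with the same budgets improves on this bound by more than an absolute constant, whereas the estimator of~\cite{PA} can miss it by a polynomial factor. (iii) We find the sample complexity at all accuracies up to a factor $\log^3p$, using a second, nonlinear estimator. The upper bounds make no distributional assumption on the data.

Section~\ref{prelim} sets up the problem and reviews earlier results. Section~\ref{estimator} defines the estimator and describes the rates. The theorems and their proofs are in Section~\ref{theory}.

\section{Preliminaries}\label{prelim}
\subsection{Notation}
Bold lower-case and upper-case letters denote vectors and matrices, and $\mb e_j$ is the $j$-th basis vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\diag(\M)$ for the diagonal part of $\M$. The relation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constants in $O(\cdot)$ are also absolute.

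\subsection{Problem formulation}
The data $\X=[\x_1,\dots,\x_n]\in\RR^{p\times n}$ are fixed, and the target is $\C_n=\frac1n\sum_i\x_i\x_i^T$. We observe matrices $\R_i\in\RR^{p\times m}$, with $2\le m<p$, and the measurements $\y_i=\R_i^T\x_i$. For $1/p\le\lambda\le1$, let
\[
\mathcal X_\lambda=\{\X:\ \max\nolimits_i\|\x_i\|\le1,\ \|\C_n\|\le\lambda\},\qquad L=\log(e/\lambda).
\]
Every data set lies in such a class after rescaling. For unit vectors, $\|\C_n\|$ always lies in $[1/p,1]$.

Let $k_i$ be the number of nonzero rows of $\R_i$, that is, the number of coordinates of $\x_i$ that are read. An \emph{$(m,\gamma)$-scheme} is any joint law of $(\R_1,\dots,\R_n)$, not depending on the data, such that for every $i$
\begin{equation}\label{budget}
\E k_i\le\gamma p,\qquad \E[k_i(k_i-1)]\le\gamma^2p(p-1).
\end{equation}
The matrices may be dependent and may have arbitrary real entries. Every scheme with $k_i\le\gamma p$ qualifies. So does the \emph{sparse Rademacher scheme} of~\cite{PA}, whose entries are i.i.d., equal to $\pm1$ with probability $1/(2s)$ each and to $0$ otherwise. Its compression factor is $\gamma=m/s$. The minimax error is
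\[
\mathcal M_n=\inf_{(m,\gamma)\text{-schemes}}\ \inf_{\widehat\C}\ \sup_{\X\in\mathcal X_\lambda}\E\|\widehat\C-\C_n\|,
\]
where $\widehat\C$ ranges over all functions of $(\R_i,\y_i)_{i\le n}$.

\subsection{Relation to prior work}
For i.i.d.\ centered entries with variance $\mu_2$ and kurtosis $\kappa=\mu_4/\mu_2^2-3$, Theorem~1 of~\cite{PA} states that
\begin{equation}\label{old}
\widehat\C_n=\frac{\sum_i\R_i\y_i\y_i^T\R_i^T}{n(m^2+m)\mu_2^2}
\quad\text{has mean}\quad
\C_n+\frac{\kappa\diag(\C_n)+\tr(\C_n)\I}{m+1}.
\end{equation}
The unbiased estimator $\widehat\Sig_n$ of~\cite{PA} is obtained by correcting the diagonal of $\widehat\C_n$.

The closest error bound that we know is due to Azizyan, Krishnamurthy and Singh~\cite{AKS}, who use dense, uniformly random orthogonal projections. On $\mathcal X_\lambda$, their bound is of order
\begin{equation}\label{aks}
\sqrt{\Big(\frac p{m^2}+\frac{\lambda p}m\Big)\frac{\log p}{n}}+\frac{p\log p}{mn},
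\end{equation}
and they prove minimax optimality in their model up to logarithmic factors. Their earlier paper~\cite{KAS} avoids bias by multiplying two independent back-projections of each sample. Our unbiased estimator is the U-statistic form of that idea.

At the other extreme, each measurement returns a single coordinate. This is the missing-data model~\cite{Lounici,Abdalla}. Gonen et al.~\cite{Gonen} show that passive subspace learning then needs a factor $\gamma^{-2}$ more samples, and the first part of our lower bound adapts their paired coordinates. The methods of~\cite{PAB,Chen} also keep few coordinates, but they first precondition the whole sample or compute sampling weights from it. They therefore lie outside~\eqref{budget}. We know of no earlier matching bounds in which $m$ and $\gamma$ vary separately.

To avoid losing a factor $\log p$, we treat a random matrix as an operator on functions of low degree. This Fock-space method is not ours. Heidary~\cite{Heidary} used it for sparse subspace embeddings, and it is developed in~\cite{Basu,Bandeira}. We prove the version that we need.

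\section{The proposed unbiased covariance estimator}\label{estimator}
\subsection{Compressive covariance estimation}
Let $\mb c_{it}$ be the $t$-th column of $\R_i$ and $y_{it}=\mb c_{it}^T\x_i$. The vectors $y_{it}\mb c_{it}/\mu_2$, $t\le m$, are independent estimates of $\x_i$. The bias in~\eqref{old} comes from multiplying each of them by itself, so we omit those products:
\begin{equation}\label{U}
\Uh=\frac{1}{nm(m-1)\mu_2^2}\sum_{i=1}^n\Big(\R_i\y_i\y_i^T\R_i^T-\sum_{t=1}^my_{it}^2\mb c_{it}\mb c_{it}^T\Big).
\end{equation}
This takes one pass and no knowledge of $\kappa$ or $\lambda$. As in~\cite{PA}, the cost of an update is at most quadratic in the number of nonzero entries of $\R_i$.

For a general entry distribution put $\gamma=\min\{1,m/(\kappa+3)\}$. This equals $m/s$ for sparse Rademacher entries with $s\ge m$. Define
\begin{equation}\label{V}
V_D=\frac D{m^2}+\frac{\lambda D}{m\gamma}+\frac{\lambda L}{\gamma^2},\qquad V=V_p.
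\end{equation}
Under the four-moment hypothesis of~\cite{PA}, Theorem~\ref{upper} shows that the error of $\Uh$ is $O(\sqrt{V/n})$ for large $n$.

\subsection{Covariance estimation via sparse random projections}
For the sparse Rademacher scheme our bound is non-asymptotic, and $\sqrt{V/n}$ is the minimax rate above an explicit threshold (Corollary~\ref{sharp}). In particular, the factor $L$ cannot be removed.

When $\gamma=1/2$ and $m\le p/L$, we have $V\asymp p/m^2+\lambda p/m$. This removes the logarithm from the leading term of~\eqref{aks}, while using $p/2$ nonzero entries per sample on average instead of $pm$. When $m\le\gamma p/L$ and $\lambda\ge\gamma/m$, we have $V\asymp\lambda p/(m\gamma)$. The corresponding quantity for $\widehat\Sig_n$ is at least of order $\lambda p/(m\gamma^2)$ (Proposition~\ref{suboptimal}).

For smaller $n$ the answer changes. For $0<\eps\le\lambda$, define
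\begin{equation}\label{N}
N(\eps)=\frac1{\eps^2}\Big(\frac p{m^2}+\frac{\lambda p}{m\gamma_\eps}+\frac{\lambda L}{\gamma^2}\Big),\qquad
\gamma_\eps=\min\Big\{1,\ \gamma+\frac{m\eps^2}\lambda\Big\}.
\end{equation}
Theorems~\ref{lower} and~\ref{twostage} show that an error of order $\eps$ needs $N(\eps)$ samples, and that $N(\eps)\log^3p$ samples suffice. The middle term of $N(\eps)$ is of order
\[
\frac{\lambda p}{m\eps^2}\ \text{ if }\eps^2\ge\frac\lambda m,\qquad
\frac{\lambda^2p}{m^2\eps^4}\ \text{ if }\frac{\gamma\lambda}m\le\eps^2\le\frac\lambda m,\qquad
\frac{\lambda p}{m\gamma\eps^2}\ \text{ if }\eps^2\le\frac{\gamma\lambda}m.
\]
The gain at low accuracy comes from positive semidefiniteness. A covariance of size $\eps$ can only involve directions of variance at least $\eps^2/\lambda$, and those directions can be located first. For example, take $\lambda=1$, $m=4$, $\gamma=p^{-1/2}$ and a fixed $\eps$. Then $V$ is of order $p^{3/2}$, but $N(\eps)$ is of order $p$. Up to logarithms, reading $\sqrt p$ coordinates of each sample is then as good as reading half of them.

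\section{Theoretical results}\label{theory}
We first prove a tool for random matrices. We then treat the unbiased estimator, the lower bound and the nonlinear estimator, in that order.

\subsection{Random matrices acting on functions of low degree}
Let $(\xi_\alpha)$ be finitely many independent random elements. Let $E_\alpha$ integrate out $\xi_\alpha$, and put $Q_\alpha=1-E_\alpha$. Give vector-valued functions the inner product $\langle\f,\g\rangle=\E\,\f^T\g$. Each $\f\in L^2$ is the orthogonal sum of its components $\f_I=\prod_{\alpha\in I}Q_\alpha\prod_{\alpha\notin I}E_\alpha\f$. We say that $\f$ has \emph{degree at most $q$} if $\f_I=0$ whenever $|I|>q$. In that case
\begin{equation}\label{number}
\sum\nolimits_\alpha\Ln{Q_\alpha\f}^2\le q\Ln{\f}^2.
\end{equation}
For a bounded random matrix $\M$, let $\|\M\|_{(q)}$ be the supremum of $\langle\g,\M\f\rangle$ over $\f,\g$ of unit norm and degree at most $q$.

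Suppose that the entries of $\M$ have degree at most $2$, and let $k\ge1$. Then $\E\tr(\M^T\M)^k=\sum_j\Ln{\cdots\M\M^T\M\mb e_j}^2$, with $k$ alternating factors, and every partial product has degree at most $2k$. Hence
\begin{equation}\label{moment}
\E\|\M\|^{2k}\le\|\M\|_{(2k)}^{2k-2}\,\E\|\M\|_F^2,\qquad
\E\|\M\|\le e\|\M\|_{(2k)}+e^{1-k}(\E\|\M\|_F^2)^{1/2}.
\end{equation}
The second inequality follows from the first, because $a^{1-1/k}b^{1/k}\le\max\{ea,e^{1-k}b\}$.

\begin{lem}\label{fock}
\emph{(a)} Let $\M=\sum_\alpha\M_\alpha(\xi_\alpha)$, with centered summands satisfying $\|\M_\alpha\|\le\rho$. If $\|\E\M\M^T\|$ and $\|\E\M^T\M\|$ are at most $\sigma^2$, then
\[
\E\|\M\|\lesssim\sigma\sqrt L+\rho L+\lambda(\E\|\M\|_F^2)^{1/2}.
\]
For the next two parts, the $\xi_\alpha$ are the entries of matrices $\Sm,\Sm'\in\RR^{p\times n}$. Assume that $\E\xi_\alpha=0$, $\E\xi_\alpha^2\le\mu\le T$ and $\xi_\alpha^2\le T$. Put $\nu(\A)^2=\mu(\|\A\|_F^2+q\|\A\|^2)$.

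\emph{(b)} If $\A,\B$ are deterministic and $\B$ has rows $\mb b_i^T$, then
\[
\|\A\Sm\B\|_{(q)}\le\nu(\A)\|\B\|+\|\A\|\nu(\B)+\sqrt T\|\A\|\min\{q\max\nolimits_i\|\mb b_i\|,\ \sqrt q\|\B\|\}.
\]

\emph{(c)} If $\Pm$ is an orthogonal projection and $\Lam$ is diagonal, both deterministic, then
\[
\|\Pm\Sm\Lam\Sm'^T\Pm\|_{(q)}\le2\nu(\Pm)\sqrt\mu\|\Lam\|_F+5(\nu(\Pm)^2+Tq)\|\Lam\|.
\]
\end{lem}

\begin{proof}
Throughout, $\f$ and $\g$ have norm at most $1$ and degree at most $q$. For centered summands, $E_\alpha\M_\alpha E_\alpha=0$ as an operator. So multiplication by $\M$ is the sum of the operators
\[
\M^+=\sum\nolimits_\alpha\M_\alpha E_\alpha,\qquad
\M^-=\sum\nolimits_\alpha E_\alpha\M_\alpha,\qquad
\M^0=\sum\nolimits_\alpha Q_\alpha\M_\alpha Q_\alpha.
\]
The adjoint of $\M^+$ is $(\M^T)^-$, and neither $\M^-$ nor $\M^0$ raises the degree. Moreover $(\M^0\f)_I=(\sum_{\alpha\in I}\M_\alpha\f_I)_I$, so
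\begin{equation}\label{preserve}
\Ln{\M^0\f}\le\max_{|I|\le q}\ \operatorname*{ess\,sup}\Big\|\sum\nolimits_{\alpha\in I}\M_\alpha\Big\|.
\end{equation}

(a) Jensen's inequality gives $\Ln{\M_\alpha E_\alpha\f}^2\le\langle\f,\E[\M_\alpha^T\M_\alpha]\f\rangle$. By Cauchy--Schwarz and~\eqref{number},
\[
\langle\g,\M^+\f\rangle=\sum\nolimits_\alpha\langle Q_\alpha\g,\M_\alpha E_\alpha\f\rangle\le\sigma\sqrt q.
\]
Taking adjoints handles $\M^-$, and so $\|\M\|_{(q)}\le2\sigma\sqrt q+\rho q$. Apply~\eqref{moment} with $k=\lceil L\rceil$.

(b) Let $\partial_\alpha\f=E_\alpha(\xi_\alpha\f)$. Then $\Ln{\partial_\alpha\f}^2\le\mu\Ln{Q_\alpha\f}^2$. Operators attached to different variables commute. Therefore, for any functions $\mb F_\alpha$,
\[
\Big\|\sum\nolimits_\alpha\partial_\alpha^*\mb F_\alpha\Big\|_{L^2}^2\le\mu\sum\nolimits_\alpha\Ln{\mb F_\alpha}^2+\sum\nolimits_{\alpha,\beta}\langle\partial_\beta\mb F_\alpha,\partial_\alpha\mb F_\beta\rangle,
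\]
where we added the nonnegative terms with $\alpha=\beta$ to the last sum. Let $\mb a_j$ be the columns of $\A$ and $f_i$ the coordinates of $\f$, and take $\mb F_{ji}=\mb a_jf_i$. The first term on the right is at most $\mu\|\A\|_F^2$. With $\mb w_{ii'}=\sum_j\mb a_j\partial_{ji}f_{i'}$, the second term is
\[
\sum_{i,i'}\langle\mb w_{i'i},\mb w_{ii'}\rangle\le\sum_{i,i'}\Ln{\mb w_{ii'}}^2\le\|\A\|^2\sum_{i,i',j}\Ln{\partial_{ji}f_{i'}}^2\le\mu q\|\A\|^2.
\]
We have shown that
\begin{equation}\label{create}
\Ln{\A\Sm^+\f}\le\nu(\A).
\end{equation}
This bounds $\A\Sm^+\B$. Applied to $\Sm^T$, it bounds the adjoint of $\A\Sm^-\B$. The last term in (b) comes from~\eqref{preserve}, since a matrix made of $q$ entries of $\Sm$ has norm at most $\sqrt{Tq}$.

(c) We may assume that $\Pm\f=\f$ and $\Pm\g=\g$. Split $\Sm^T\g=\g^++\g^-+\g^0$ and $\Sm'^T\f=\f^++\f^-+\f^0$ as above. By~\eqref{create}, its adjoint form, and~\eqref{preserve},
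\[
\Ln{\Lam\g^+}\le\nu(\Lam),\qquad\Ln{\g^-}\le\nu(\Pm),\qquad\Ln{\g^0}\le\sqrt{Tq},
\]
and likewise for $\f$. Expand $\langle\Sm^T\g,\Lam\Sm'^T\f\rangle$ into nine terms. The types $(+,-)$ and $(-,+)$ contribute at most $2\nu(\Pm)\nu(\Lam)$. The four types in $\{-,0\}^2$ contribute at most $2(\nu(\Pm)^2+Tq)\|\Lam\|$. For the type $(0,+)$, commute the operators of $\Sm$ past those of $\Sm'$ and use~\eqref{number}:
\[
\langle\g^0,\Lam\f^+\rangle=\sum_{i,j,l}\Lambda_{ii}\langle\partial'_{li}g_j,\ Q_{ji}\xi_{ji}Q_{ji}f_l\rangle\le\|\Lam\|\sqrt{\mu q}\sqrt{Tq}\le Tq\|\Lam\|.
\]
The type $(+,0)$ is symmetric. The type $(+,+)$ is the same with $\partial_{ji}$ in place of $Q_{ji}\xi_{ji}Q_{ji}$. Finally, $\nu(\Lam)\le\sqrt\mu\|\Lam\|_F+\nu(\Pm)\|\Lam\|$ when $\Pm\ne0$.
\end{proof}

\subsection{Error of the unbiased estimator}
\begin{thm}\label{upper}
Let the entries of $\R_1,\dots,\R_n$ be i.i.d.\ and centered, with variance $0<\mu_2<\infty$.

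\emph{(a)} For all data, $\E\Uh=\C_n$.

\emph{(b)} If the fourth moment is finite and $\gamma=\min\{1,m/(\kappa+3)\}$, then
\[
\limsup_{n\to\infty}\ \sqrt n\sup_{\X\in\mathcal X_\lambda}\E\|\Uh-\C_n\|\lesssim\sqrt V.
\]

\emph{(c)} Let the entries be sparse Rademacher, with $1/p\le\gamma=m/s\le1$. For every $n$, every $\X\in\mathcal X_\lambda$ and every fixed orthogonal projection $\Pm$ of rank $D\ge1$, including $\Pm=\I$,
\[
\E\|\Pm(\Uh-\C_n)\Pm\|\lesssim\sqrt{\frac{V_D}n}+\frac{V_D\log^2p}{\lambda n}.
\]
\end{thm}

\begin{proof}
The bracket in~\eqref{U} equals $\sum_{t\ne u}(y_{it}\mb c_{it})(y_{iu}\mb c_{iu})^T$. The two factors are independent with mean $\mu_2\x_i$, which proves (a).

The estimator does not change when the entries are rescaled. So assume that $\mu:=\mu_2=\gamma/m$, as is already the case in (c). Then $\mu_4=(\kappa+3)\mu^2\le\mu$. Put
\[
h=\lfloor m/2\rfloor,\qquad\theta=h\mu\in[\gamma/3,\gamma/2],\qquad b=\mu D,\qquad W=n\theta^2\lambda.
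\]
A vector $\mb r$ made of $h$ entries has $\E\|\mb r\|^2=\theta$ and $\E\|\mb r\|^4\le\theta+\theta^2<2\theta$.

\emph{Step 1: decoupling.} In the rest of this proof, $\R_i$ and $\R_i'$ denote two disjoint blocks of $h$ columns, and $\y_i=\R_i^T\x_i$, $\y_i'=\R_i'^T\x_i$. The estimator $\Uh$ is the average of $(n\theta^2)^{-1}\sum_i(\R_i\y_i)(\R_i'\y_i')^T$ over all choices of the two blocks. By convexity and symmetrization with independent signs $\sigma_i$,
\[
n\theta^2\,\E\|\Pm(\Uh-\C_n)\Pm\|\le2\,\E\Big\|\sum\nolimits_i\sigma_i\Pm(\R_i\y_i)(\R_i'\y_i')^T\Pm\Big\|.
\]
Drop the index $i$, and let $\mb r_j^T$ be the rows of $\R$. Then $\R\y=\mb a+\mb w$, where
\[
\mb a=\sum\nolimits_j\|\mb r_j\|^2x_j\mb e_j,\qquad
\mb w=\sum\nolimits_{j\ne l}x_l(\mb r_j^T\mb r_l)\mb e_j.
\]
Let $\mb G$ be an independent copy of $\R$. Then $\E F(\mb w)\le\E F(4\mb G\y)$ for every convex $F$, by the usual decoupling argument. Indeed, $\mb w$ is four times the average, over all subsets $J$, of the sum restricted to $j\notin J$ and $l\in J$. Each restricted sum has the law of a conditional expectation of $\mb G\y$, so Jensen's inequality applies.

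Use the triangle inequality, and then decouple one factor at a time. It remains to bound the expected norms of
\begin{gather*}
\M_1=\sum\nolimits_i\sigma_i\Pm\mb a_i\mb a_i'^T\Pm,\qquad
\M_2=\sum\nolimits_i\sigma_i\Pm(\mb G_i\y_i)\mb a_i'^T\Pm,\\
\M_3=\sum\nolimits_i\sigma_i\Pm(\mb G_i\y_i)(\mb G_i'\y_i')^T\Pm.
\end{gather*}
The fourth sum has the law of $\M_2^T$.

\emph{Step 2: truncation in case (c).} Given the support of its column, a measurement $y$ is a Rademacher sum with variance $v\le1$, and $\E v\le1/s$. Hence $\E e^{y^2/4}\le\E(1-v/2)^{-1/2}\le1+1/(2s)$, and $\E e^{\|\y\|^2/4}\le2$. The choice $\x=\mb e_j$ gives the same bound for each row.

Let $T=48\log p$. Replace $\y_i$ by zero if $\|\y_i\|^2>T$. In $\mb G_i$ and in the formula for $\mb a_i$, replace by zero each row whose squared norm exceeds $T$. Do the same for the primed variables. The rows remain centered, by symmetry. Each summand has Frobenius norm at most $p^4$ and changes with probability $O(p^{-11})$. The signs make the changes orthogonal, so each sum changes by $O(np^{-3})=O(W)$ in mean squared Frobenius norm.

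\emph{Step 3: the three sums.} We now have $\|\y_i\|^2\le T$, $\E\|\y_i\|^2\le\theta$, $\|\mb a_i\|\le T$ and $\E\|\mb a_i\|^2\le2\theta$. The multipliers of the coordinates in $\mb a_i$ are i.i.d., so
\[
\Big\|\sum\nolimits_i\E\mb a_i\mb a_i^T\Big\|\le n\|\theta^2\C_n+2\theta\diag(\C_n)\|\le3n\theta\lambda.
\]
Lemma~\ref{fock}(a), with $\sigma^2=6W$, $\rho=T^2$ and $\E\|\M_1\|_F^2\le4W/\lambda$, gives
\[
\E\|\M_1\|\lesssim\sqrt{WL}+T^2L.
\]

Condition on everything except the $\mb G_i$ and $\mb G_i'$. Let $\Sm$ have columns $\mb G_i\y_i/\|\y_i\|$, read as zero if $\y_i=0$, and define $\Sm'$ similarly. These matrices satisfy the hypotheses of Lemma~\ref{fock}.

We have $\M_2=\Pm\Sm\B$, with $\mb b_i=\sigma_i\|\y_i\|\Pm\mb a_i'$. Here $\|\mb b_i\|^2\le T^3$. Also $\nu(\B)\le\nu(\Pm)\|\B\|$, because $\B$ has rank at most $D$, and $\nu(\Pm)^2\le b+q$. Lemma~\ref{fock}(b) and~\eqref{moment}, with $k=\lceil L\rceil$, give
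\[
\E\|\M_2\|\lesssim\sqrt{b+L}\ \E\|\B\|+T^2L+\lambda\sqrt b\ \E\|\B\|_F.
\]
The $\mb b_i$ are independent, $\|\E\B^T\B\|\le3W$ and $\E\|\B\|_F^2\le2W/\lambda$. Apply Lemma~\ref{fock}(a) to $\sum_i(\mb b_i\mb b_i^T-\E\mb b_i\mb b_i^T)$, with $\sigma^2=3T^3W$, $\rho=T^3$ and mean squared Frobenius norm at most $2T^3W/\lambda$. It yields $\E\|\B\|^2\lesssim W+T^3L$. Therefore
\[
\E\|\M_2\|\lesssim\sqrt{W(b+L)}+T^2(b+L).
\]

Finally, $\M_3=\Pm\Sm\Lam\Sm'^T\Pm$, with $\Lambda_{ii}=\sigma_i\|\y_i\|\|\y_i'\|$. Here $\|\Lam\|\le T$, $\E\|\Lam\|_F^2\le n\theta^2$ and $\E\|\M_3\|_F^2\le b^2n\theta^2$. Take $k=\lceil\log(e\min\{D,(1+b)/\lambda\})\rceil$ and $q=2k$. Then $q\lesssim\min\{D,b+L\}$, so $\nu(\Pm)^2\lesssim b$. Also
\[
e^{2-2k}b^2n\theta^2\le\Big(\frac1D+\frac\lambda{1+b}\Big)b^2n\theta^2\le b\mu n\theta^2+bW.
\]
Lemma~\ref{fock}(c) and~\eqref{moment} give $\E\|\M_3\|\lesssim\sqrt{b\mu n\theta^2+bW}+T^2(b+L)$. Add the three bounds and divide by $n\theta^2$:
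\begin{equation}\label{withT}
\E\|\Pm(\Uh-\C_n)\Pm\|\lesssim\sqrt{V_D/n}+T^2V_D/(\lambda n).
\end{equation}
This proves (c).

\emph{Step 4: four moments.} For bounded entries with $\E\|\mb r\|^4\le2\theta$, Step 2 is unnecessary, and~\eqref{withT} holds with some $T$ that does not depend on $n$. In general, approximate each entry in $L^4$ by a bounded, centered function of it with the same variance. A close enough approximation satisfies $\E\|\mb r\|^4\le2\theta$. The matrices $\mb c_{it}\mb c_{it}^T$ converge in $L^2$. By independence of the columns, so do the summands of~\eqref{U}, uniformly over $\|\x_i\|\le1$. Both estimators are unbiased, so their difference has mean squared Frobenius norm at most $\eta/n$, where $\eta$ can be made arbitrarily small. This proves (b).
\end{proof}

\begin{prop}\label{suboptimal}
For the sparse Rademacher scheme, the estimator of~\cite{PA} satisfies
\[
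\liminf_{n\to\infty}\ \sqrt n\sup_{\X\in\mathcal X_\lambda}\E\|\widehat\Sig_n-\C_n\|\gtrsim\sqrt{\lambda p/(m\gamma^2)}.
\]
\end{prop}

\begin{proof}
Let $\lfloor\lambda n\rfloor$ samples equal $\mb e_1$, and let the others be zero. Off the diagonal, $\widehat\Sig_n$ agrees with $\widehat\C_n$. So the off-diagonal part of the first column of $n(\widehat\Sig_n-\C_n)$ is a sum of $\lfloor\lambda n\rfloor$ independent copies of the centered vector
\[
\frac{s^2}{m(m+1)}\|\mb r_1\|^2(\mb r_j^T\mb r_1)_{j\ge2},
\]
where the $\mb r_j\in\RR^m$ are the rows of one measurement matrix. Since $\E\|\mb r_1\|^6\ge m/s$, its mean squared norm is
\[
\frac{s^3(p-1)}{m^2(m+1)^2}\E\|\mb r_1\|^6\ge\frac{p-1}{4m\gamma^2}.
\]
Apply the central limit theorem, and use $\E\|\g\|\gtrsim(\E\|\g\|^2)^{1/2}$ for centered Gaussian $\g$.
\end{proof}

\subsection{A lower bound for all sparse schemes}
\begin{thm}\label{lower}
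Let $0<\gamma\le1/2$ and $0<\eps\le\lambda$. If $n\le N(\eps)$, then $\mathcal M_n\gtrsim\eps$.
\end{thm}

\begin{proof}
Fix a scheme and an estimator $\widehat\C$, and let $\mathcal R$ be its worst expected error on $\mathcal X_\lambda$.

\emph{Step 1: hidden signs.} We first show that, for every $n$,
\begin{equation}\label{pairs}
\mathcal R\gtrsim\min\Big\{\lambda,\sqrt{\lambda L/(n\gamma^2)}\Big\}.
\end{equation}
Define the positive integers
\[
r=\min\big\{n,\max\{1,\lfloor1/(2\lambda)\rfloor\}\big\},\quad
g=\min\big\{\lfloor1/(4\gamma^2)\rfloor,\lfloor n/r\rfloor\big\},\quad
K=\lfloor n/(rg)\rfloor.
\]
Choose $r$ disjoint pairs of coordinates $(j_a,j_a')$ uniformly at random. Give each pair $K$ groups of $g$ samples, and set the remaining samples to zero. In group $(a,l)$ put
\[
\x_i=\sqrt{r\lambda/2}\ \xi_i(\mb e_{j_a}+\sigma_{al}\mb e_{j_a'}),
\]
where all $\xi_i$ and $\sigma_{al}$ are independent signs. These data lie in $\mathcal X_\lambda$. The $(j_a,j_a')$ entry of $\C_n$ is $\tau\sum_l\sigma_{al}$, where $\tau=\lambda rg/(2n)\ge\lambda/(4K)$.

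Call a group \emph{hidden} if none of its samples has both coordinates of the pair read. By~\eqref{budget}, a group fails to be hidden with probability at most $g\gamma^2\le1/4$. So, with probability at least $1/2$, at least half of the groups are hidden. In that case at least $r/3$ pairs have at least $K/4$ hidden groups each.

A sample in a hidden group reveals at most one of $\xi_i$ and $\xi_i\sigma_{al}$. Hence the hidden $\sigma_{al}$ remain independent and uniform given the matrices, the pairs, the measurements and the other $\sigma_{al}$. Flip all hidden signs and use the triangle inequality. This gives
\[
\mathcal R\ge\tau\,\E\max_a\Big|\sum_{l:\,(a,l)\text{ hidden}}\sigma_{al}\Big|\gtrsim\frac\lambda K\min\Big\{K,\sqrt{K\log(er)}\Big\}.
\]
The last step uses Jensen's inequality to shorten the sums to length $k=\lceil K/4\rceil$. It then uses the standard binomial estimate that a sum of $k$ signs is at least $t$ with probability $\gtrsim e^{-O(t^2/k)}$, for $0\le t\le k$.

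If $K=1$, this proves~\eqref{pairs}. If $K\ge2$, then $g=\lfloor1/(4\gamma^2)\rfloor$ and $r\ge1/(4\lambda)$. Thus $K\le32n\lambda\gamma^2$ and $\log(er)\gtrsim L$, which again proves~\eqref{pairs}.

\emph{Step 2: reduction.} Let $c_0=1/2500$. Since $\eps^2N(\eps)$ is nonincreasing, we may replace $\eps$ by $\sqrt{c_0}\,\eps$ and assume that $n\le c_0N(\eps)$. Write $N(\eps)=N_1+N_2+N_3$, in the order of~\eqref{N}, and let $K_0$ be a large absolute constant. If $n\le K_0N_3$, then~\eqref{pairs} finishes the proof. Otherwise
\[
K_0N_3<n\le3c_0\max\{N_1,N_2\}.
\]
Since $\max\{N_1,N_2\}\le(p/m)^2N_3$, we get $p/m\ge\sqrt{K_0}$. In particular $d:=p-1\ge\max\{34,m+1\}$. Set
\[
(\alpha,\delta)=(0,\eps)\ \text{ if }N_1\ge N_2,\qquad(\alpha,\delta)=(\lambda,\eps^2/\lambda)\ \text{ otherwise}.
\]

\emph{Step 3: a spike coupled to one coordinate.} Choose a coordinate $j$ uniformly, and identify the span of the other coordinates with $\RR^d$. Choose $\mb u$ uniformly from $\{\pm d^{-1/2}\}^d$. With independent signs $\xi_i$ and independent standard Gaussian vectors $\g_i\in\RR^d$, let
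\[
\mb v_i=\xi_i\sqrt{d\delta}\,\mb u+\g_i,\qquad
\x_i=\tfrac13\big(\sqrt\alpha\,\xi_i\mb e_j+\mb v_i/\|\mb v_i\|\big).
\]
We use the following identities for $\mb v\sim\mathcal N(\mb a,\I_d)$~\cite{JB}:
\begin{align*}
\E[F(\|\mb v\|^2)\mb v]&=\E F(Y_{d+2})\,\mb a,\\
\E[F(\|\mb v\|^2)\mb v\mb v^T]&=\E F(Y_{d+2})\,\I_d+\E F(Y_{d+4})\,\mb a\mb a^T.
\end{align*}
Here $Y_k$ is chi-squared with $k$ degrees of freedom and noncentrality $\|\mb a\|^2$. Combine them with Jensen's inequality and $\E Y_k^{-1}\le1/(k-2)$. Given $j$ and $\mb u$, the second moment of $\x_i$ is then
\[
\Sig_{\mb u}=\tfrac19\big(\alpha\mb e_j\mb e_j^T+\sqrt\alpha\,\beta_1(\mb e_j\mb u^T+\mb u\mb e_j^T)+\beta_2\mb u\mb u^T+\beta_3\I_d\big),
\]
where $\beta_1\ge\sqrt{\delta/3}$, $\delta/3\le\beta_2\le\delta$ and $\beta_3\le1/d$, and these numbers do not depend on $\mb u$. The norm of a semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So $\|\Sig_{\mb u}\|\le(\alpha+\delta+1/d)/9\le\lambda/2$.

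If $|\mb u^T\mb u'|<1/2$, then $\|\mb u-\mb u'\|\ge1$ and $\|\mb u\mb u^T-\mb u'\mb u'^T\|\ge\sqrt3/2$. For both choices of $(\alpha,\delta)$, this implies $\|\Sig_{\mb u}-\Sig_{\mb u'}\|\ge\eps/32$.

By Lemma~\ref{fock}(a),
\[
\E\|\C_n-\Sig_{\mb u}\|\lesssim\sqrt{\lambda L/n}+L/n\lesssim\eps/\sqrt{K_0}.
\]
For large $K_0$, the event $\|\C_n-\Sig_{\mb u}\|\le\eps/160$ thus has probability at least $3/4$. On this event $\X\in\mathcal X_\lambda$.

Suppose that $\mathcal R\le\eps/640$. By Markov's inequality, $\|\widehat\C-\Sig_{\mb u}\|\le\eps/80$ with probability at least $1/2$. Given $j$, let $\widehat{\mb u}$ be a point of the cube that minimizes $\|\widehat\C-\Sig_{\widehat{\mb u}}\|$. Then $|\widehat{\mb u}^T\mb u|\ge1/2$ with probability at least $1/2$. For an independent guess, Hoeffding's inequality bounds this probability by $2e^{-d/8}$. Let $\mathcal I$ be the mutual information between $\mb u$ and the measurements, given $j$ and the matrices. Fano's inequality gives
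\begin{equation}\label{fano}
\mathcal I\ge d/16-\tfrac32\log2\ge d/32.
\end{equation}

\emph{Step 4: the information in the measurements.} Let $\Pi_a=\frac12\mathcal N(\sqrt a,1)+\frac12\mathcal N(-\sqrt a,1)$. We claim that
\begin{equation}\label{kl}
\KL(\Pi_a\,\|\,\Pi_{a'})\le2\min\{|a-a'|,|a-a'|^2\}.
\end{equation}
Convexity bounds the left side by $(\sqrt a-\sqrt{a'})^2/2$. This gives the linear bound always, and the quadratic bound when $\max\{a,a'\}\ge1$. Now let $a,a'\le1$. The density of $\Pi_a$ relative to $\mathcal N(0,1)$ is
\[
e^{-a/2}\cosh(\sqrt a\,t)=\sum\nolimits_k a^kH_{2k}(t)/(2k)!,
\]
where the $H_k$ are the monic Hermite polynomials. It is at least $e^{-1/2}$. So the chi-squared divergence, which dominates $\KL$, is at most $e^{1/2}\sum_k(a^k-a'^k)^2/(2k)!\le2(a-a')^2$. This proves~\eqref{kl}.

Condition on $j$ and the matrices. Let $\Pm_i$ project $\RR^d$ onto the column space of $\R_i$ with row $j$ deleted, and put $t_i=d\delta\|\Pm_i\mb u\|^2$. Since $\Pm_i$ has rank at most $m$, averaging over $\mb u$ gives $\E t_i\le m\delta$ and $\E t_i^2\le(m^2+2m)\delta^2\le3m^2\delta^2$.

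Let $\chi_i=1$ if $\alpha>0$ and row $j$ of $\R_i$ is nonzero, and let $\chi_i=0$ otherwise. The measurement $\y_i$ is a function of
\[
\big(\chi_i\xi_i,\ \Pm_i\mb v_i,\ \|(\I-\Pm_i)\mb v_i\|^2\big).
\]
Given $\mb u$, these triples are independent over $i$, and the third component is independent of the first two.

Compare the first two components with $(\chi_i\xi_i,\Pm_i\g_i)$. The divergence is $t_i/2$ if $\chi_i=1$, and $\KL(\Pi_{t_i}\|\Pi_0)$ otherwise. The third component is noncentral chi-squared with noncentrality $d\delta-t_i$. Compare it with the same law with noncentrality $d\delta$. By data processing, the divergence is at most $\KL(\Pi_{d\delta-t_i}\|\Pi_{d\delta})$.

The reference laws do not depend on $\mb u$, and $\E\chi_i\le\gamma1_{\{\alpha>0\}}$ by~\eqref{budget}. Therefore
\[
\mathcal I\le\sum_i\E\big[4\min\{t_i,t_i^2\}+\chi_it_i/2\big]\le13\,nm\delta\min\{1,\ m\delta+\gamma1_{\{\alpha>0\}}\}.
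\]
For both choices of $(\alpha,\delta)$, the right side is at most $39c_0p<d/32$. This contradicts~\eqref{fano}, so $\mathcal R>\eps/640$.
\end{proof}

\begin{cor}\label{sharp}
Let $1/p\le\gamma\le1/2$ and $n\ge\max\{p/\gamma^2,\ \lambda^{-2}V\log^4p\}$. Then
\[
\mathcal M_n\asymp\sqrt{\frac1n\Big(\frac p{m^2}+\frac{\lambda p}{m\gamma}+\frac{\lambda\log(e/\lambda)}{\gamma^2}\Big)},
\]
and the unbiased estimator $\Uh$ with sparse Rademacher matrices attains this rate.
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{upper}(c) with $\Pm=\I$. For the lower bound, apply Theorem~\ref{lower} with $\eps^2$ equal in turn to $p/(m^2n)$, $\lambda p/(2m\gamma n)$ and $\lambda L/(\gamma^2n)$. Each choice has $\eps\le\lambda$ and $N(\eps)\ge n$. For the second one, note that $n\ge p/\gamma^2$ gives $\gamma_\eps\le2\gamma$.
\end{proof}

\subsection{A nonlinear estimator for all accuracies}
\begin{thm}\label{twostage}
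Use the sparse Rademacher scheme with $m\ge4$ and $1/p\le\gamma\le1$. Let $0<\eps\le\lambda$ and $n\ge N(\eps)\log^3p$. There is an estimator $\widehat\C$, depending on $\lambda$ and $\eps$, such that
\[
\sup_{\X\in\mathcal X_\lambda}\E\|\widehat\C-\C_n\|\lesssim\eps.
\]
It is computed with one pass and at most one $p\times p$ eigendecomposition.
\end{thm}

\begin{proof}
Put $\delta=\eps^2/\lambda$, $\ell=\log p$ and $\Del=\diag(\C_n)$. If $\delta\le1/s$ or $s\ge p$, then $V\le2\eps^2N(\eps)$, and $\Uh$ suffices by Theorem~\ref{upper}(c). So assume that $\delta>1/s>1/p$, and let $\omega^2=\min\{1,m\delta\}/\gamma$. Then $\gamma_\eps\le2\gamma\omega^2$, and
\begin{equation}\label{params}
1\le\omega^2\le\min\{1/\gamma,\ s\delta\},\qquad
n\delta\ge\ell^3\max\Big\{\frac p{2m\gamma\omega^2},\ \frac1{\gamma^2}\Big\}.
\end{equation}

\emph{The estimator.} Let $h=\lfloor m/4\rfloor$ and $\theta=h/s\asymp\gamma$. In this proof, $\R_i$ and $\R_i'$ denote the first two blocks of $h$ columns, with measurements $\y_i$ and $\y_i'$. Applying the sine entrywise, define
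\[
\z_i=\frac{\R_i\sin(\omega\y_i)}{\theta\omega},\qquad
\Z_i=\frac{\z_i\z_i'^T+\z_i'\z_i^T}2,\qquad
\Gam=\frac1{n\theta}\sum_{i\le n,\ t\le h}y_{it}^2\diag(\mb c_{it}\mb c_{it}^T),
\]
where $\z_i'$ is formed in the same way from the second block. Let $\rho=K_1\ell^2p/(m\gamma\omega^2)$, for a large absolute constant $K_1$. Put
\[
\Z_i^\circ=\Z_i1_{\{\|\Z_i\|\le\rho\}},\qquad
\mb H=\frac1n\sum\nolimits_i\Z_i^\circ+4\omega^2\Gam.
\]
Let $\Pm$ project onto the eigenvectors of the $D=\lceil s\rceil$ largest eigenvalues of $\mb H$. Form $\Uh$ from the remaining $m-2h\ge m/2$ columns, and return $\widehat\C=\Pm\Uh\Pm$.

\emph{Step 1: moments.} Drop the index $i$. Let $\pi_j=1-(1-\cos\omega x_j)/s$ and $\bar\pi=\prod_j\pi_j$. Then $1\ge\bar\pi\ge1-\omega^2/(2s)\ge7/8$. By independence and symmetry of the entries, $\widetilde\x=\E\z$ has coordinates
\[
\widetilde x_j=\frac{\sin\omega x_j}\omega\prod_{l\ne j}\pi_l.
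\]
The inequalities $|\sin t-t|\le t^2/2$ and $1-\pi_j\le|\omega x_j|/2$ give $|\widetilde x_j-\bar\pi x_j|\le\omega x_j^2$. By Cauchy--Schwarz, $(\mb v^T(\widetilde\x-\bar\pi\x))^2\le\omega^2\sum_jv_j^2x_j^2$ for every $\mb v$. Since $\E\Z_i=\widetilde\x_i\widetilde\x_i^T$, we obtain
\begin{equation}\label{mean}
\tfrac13\C_n-\omega^2\Del\preceq\frac1n\sum\nolimits_i\E\Z_i\preceq2\C_n+2\omega^2\Del.
\end{equation}
The vector $\z$ is a sum of $h$ independent terms. Using $|\sin t|\le|t|$ and the one-column case of~\eqref{old},
\[
\E\z\z^T\preceq\widetilde\x\widetilde\x^T+h^{-1}\big(2\x\x^T+s\diag(\x\x^T)+\I\big).
\]
In particular $\E\|\z\|^2\lesssim p/m$. Also $\Z^2\preceq\frac12(\|\z'\|^2\z\z^T+\|\z\|^2\z'\z'^T)$. Hence
\begin{equation}\label{variance}
\frac1n\sum\nolimits_i\E\Z_i^2\preceq O(p/m)\,\big(\C_n+\Del/\gamma+\I/m\big).
\end{equation}

\emph{Step 2: truncation.} Lemma~\ref{fock}(b) gives $\|\R\|_{(q)}\le2\sqrt{(p+q)/s}+\sqrt q$. Use~\eqref{moment} with $k=\lceil3\ell\rceil$, and then Markov's inequality. With probability at least $1-p^{-4}$, we get $\|\R\|^2\lesssim\ell p/s$.

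The variable $\|\sin(\omega\y)\|^2$ is a sum of independent terms in $[0,1]$, with mean at most $\omega^2\theta\le1$. By Chernoff's bound, it is $O(\ell)$ with probability at least $1-p^{-4}$. So $\PP(\|\Z_i\|>\rho)\le4p^{-4}$ for large $K_1$. We always have $\|\Z_i\|\le ps^2\le p^3$. Therefore $\|\E\Z_i-\E\Z_i^\circ\|\le4/p\le4\delta$.

\emph{Step 3: concentration.} We use the inequality
\[
\E\tr\exp(\A+\mb Y)\le\tr\exp(\A+\log\E e^{\mb Y}),
\]
valid for fixed symmetric $\A$ and random symmetric $\mb Y$~\cite[Corollary~3.3]{Tropp}. Fix a sign, and let $\mb Y_i=\pm(\Z_i^\circ-\E\Z_i^\circ)/(2\rho)$. Since $\|\mb Y_i\|\le1$, we have $\log\E e^{\mb Y_i}\preceq\E\mb Y_i^2$. Iterating the inequality gives $\E\tr\exp(\sum_i\mb Y_i-\sum_i\E\mb Y_i^2)\le p$. Thus, with probability at least $1-2/p$, for both signs,
\[
\pm\frac1n\sum_i(\Z_i^\circ-\E\Z_i^\circ)\preceq\frac1{2\rho n}\sum_i\E\Z_i^2+\frac{4\rho\ell}n\I
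\preceq\tfrac16\C_n+\omega^2\Del+O(\delta)\I.
\]
The last step uses~\eqref{params}, \eqref{variance} and a large enough $K_1$.

Next consider a summand $\zeta=y^2c_j^2$ of $n\theta\,\Gamma_{jj}$, where $c_j$ is the $j$-th entry of the column. Given the support of that column, $y$ is a Rademacher sum with variance $v\le1$. Its $2k$-th moment is at most $2^kk!\,v$, so $\E\zeta^k\le2^kk!\,\E\zeta$. By Bernstein's inequality and a union bound, with probability $1-O(1/p)$,
\[
|\Gamma_{jj}-\E\Gamma_{jj}|\le\tfrac12\E\Gamma_{jj}+O\big(\ell/(n\gamma)\big)\quad\text{for all }j.
\]
Direct computation gives $\Del\preceq\E\Gam\preceq\Del+\I/s$. By~\eqref{params}, both $\omega^2/s$ and $\omega^2\ell/(n\gamma)$ are at most $\delta$. Combining these bounds with~\eqref{mean} and Step 2, we have, with probability $1-O(1/p)$,
\begin{equation}\label{sandwich}
\tfrac16\C_n-O(\delta)\I\preceq\mb H\preceq3\C_n+11\omega^2\Del+O(\delta)\I.
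\end{equation}

\emph{Step 4: the error.} The matrix $3\C_n+11\omega^2\Del$ is semidefinite, with trace at most $14\omega^2\le14s\delta$. On the event~\eqref{sandwich}, every eigenvalue of $\mb H$ after the first $D$ is therefore at most $O(\delta)$. The lower bound in~\eqref{sandwich} then gives $\|(\I-\Pm)\C_n(\I-\Pm)\|\lesssim\delta$. Consequently
\[
\|\C_n-\Pm\C_n\Pm\|\le2\|\C_n(\I-\Pm)\|\lesssim\sqrt{\lambda\delta}=\eps.
\]
The complementary event adds $O(\lambda/p)=O(\eps)$ to the expectation of this norm.

Finally, $\Pm$ is independent of $\Uh$. Since $D\le\min\{p,2m/\gamma\}$, we have $V_D\le p/m^2+3\lambda L/\gamma^2\le3\eps^2N(\eps)$. Using only $m-2h$ columns changes $V_D$ by at most a factor $4$. Theorem~\ref{upper}(c) applies to these columns because $s<p$, and it gives $\E\|\Pm(\Uh-\C_n)\Pm\|\lesssim\eps+\eps^2/\lambda\lesssim\eps$.
\end{proof}

\section{Conclusions}
For large samples, sparse Rademacher measurements are optimal up to an absolute constant among all non-adaptive schemes with the same number of measurements and the same read budget. To attain the optimum, it is enough to omit the product of each measurement with itself. At lower accuracy, locating the directions of large variance first removes part of the cost of sparsity.

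Three questions remain open here. Below the threshold of Corollary~\ref{sharp}, our bounds on the sample complexity differ by a factor of up to $\log^3p$. Our estimators need $m\ge2$ and $m\ge4$ respectively, whereas~\cite{PA,AKS} allow a single measurement. Our lower bound also does not cover matrices chosen in response to earlier measurements.

\end{document}
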